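# Uniform Gaussian approximation of the model bias underlying "Einstein from noise"

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging the white-noise images that correlate best with a reference reproduces the reference. In the model of Wang, Yao, Chang and Tu (2021), $n$ images are drawn independently and uniformly from the unit sphere of $\mathbb R^p$, the best $m$ are averaged, and the bias is the cross correlation between the normalized average and the reference. Their central limit theorem for the bias requires $(\ln n)^2/p\to0$ and $m=o\{(\ln n)^2/(\ln\ln n)^4\}$. We prove that, for all $p\ge3$ and $1\le m\le n$, the entire averaged image is within total variation distance $Cm^{-1/2}$ of an explicit Gaussian vector, where $C$ is an absolute constant. With a new centering and scale, the bias is within Kolmogorov distance $C(m^{-1/2}+p^{-1/2})$ of the standard normal law. Neither uniform rate can be improved. When $m$, $p$ and $n/m$ tend to infinity, we find the necessary and sufficient condition for the earlier normalization to be valid. For a fixed number of references at arbitrary angles, we obtain the joint law of the biases as $m,p\to\infty$.

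*Key words and phrases:* Berry–Esseen bound; cross correlation; cryogenic electron microscopy; model bias; Stein's method; total variation distance.

## 1. Introduction

Cryogenic electron microscopy (cryo-EM) recovers the structure of a molecule from many projection images, each dominated by noise. The images must be combined, and a reference is often used to select and align them. The reference can then appear in the output even when it is absent from the data (Stewart and Grigorieff, 2004). Henderson (2013) drew attention to this danger under the name "Einstein from noise".

Wang et al. (2021) quantified the selection effect. They drew $n$ white-noise images with $p$ pixels, averaged the $m$ most highly correlated with the reference, and studied the cross correlation $\rho_{n,p,m}$ of the normalized average with the reference. Put
$$L=\ln\frac nm,\qquad \beta=\frac mp\{2L-\ln L-\ln(4\pi)+2\}.$$
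For $m\to\infty$, $m/n\to0$ and $(\ln n)^2/p\to0$, they showed that $\rho_{n,p,m}^2$ is asymptotically equivalent to $\beta/(1+\beta)$. They proved asymptotic normality under the further condition $m(\ln\ln n)^4/(\ln n)^2\to0$, which allows fewer than $(\ln n)^2$ images to be averaged. They left open whether normality persists for larger $m$, and how the largest bias is distributed when there are several non-orthogonal references.

Later work has addressed related mechanisms. Balanov, Huleihel and Bendory (2024) analyzed alignment over cyclic shifts, and Yin and Ling (2026) alignment over orthogonal transformations, both without selection. Balanov, Zabatani and Bendory (2025) studied selection by a threshold. They showed that, for spherically symmetric noise, the rescaled class means converge to the templates as the sample size and then the threshold grow, and they also examined finite-sample effects. To our knowledge, the distribution theory of $\rho_{n,p,m}$ has not advanced beyond Wang et al. (2021).

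The numerator of $\rho_{n,p,m}$ is a sum of top order statistics. Limit laws for such sums from a fixed distribution are classical (Stigler, 1973; Nagaraja, 1982; Csörgő, Haeusler and Mason, 1991), and Gribkova and Helmers (2011) gave Berry–Esseen bounds for trimmed sums. The denominator involves a weighted Rayleigh statistic, whose unweighted version is asymptotically normal in high dimensions (Paindaveine and Verdebout, 2016). We need to control the two jointly and uniformly in all three parameters.

This paper removes the growth conditions and answers both questions. For all $p\ge3$ and $1\le m\le n$, we approximate the whole averaged image by a Gaussian vector, with total variation error of order $m^{-1/2}$. It follows that the bias is asymptotically normal whenever $m,p\to\infty$, provided that $\beta$ is replaced by an exact index and the scale is chosen accordingly. For $m/n\to0$, we determine precisely when $\beta$ may be retained. We also treat any fixed number of references, with no assumption on their angles.

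Section 2 sets up the model and states four theorems. Section 3 compares the approximation with published simulations, and Section 4 gives concluding remarks. All proofs are in the Appendix.

## 2. Statistical Model and Main Results

### 2.1 Notation, terminology, and model

Throughout, $p\ge3$, $1\le m\le n$, $d=p-1$ and $q=m/n$. The reference is a unit vector $\boldsymbol r\in\mathbb R^p$, and the images $\boldsymbol X_1,\dots,\boldsymbol X_n$ are iid uniform on $\mathcal S^{p-1}$. Let $T_i=\boldsymbol r^\top\boldsymbol X_i$, and let $I$ be the set of indices of the $m$ largest $T_i$. The averaged image and the bias are
$$\overline{\boldsymbol X}_m=\frac1m\sum_{i\in I}\boldsymbol X_i,\qquad \rho=\rho_{n,p,m}=\frac{\boldsymbol r^\top\overline{\boldsymbol X}_m}{\|\overline{\boldsymbol X}_m\|}.$$

A generic score $T$ has mean $0$, variance $1/p$ and density
$$f(t)=c_p(1-t^2)^{(p-3)/2},\quad |t|<1,\qquad c_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma(d/2)}.$$
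Define $u\in[-1,1)$ by $\mathrm P(T>u)=q$, and set
$$\mu=\mathrm E(T\mid T>u),\qquad \tau^2=\mathrm E(1-T^2\mid T>u),\qquad \sigma^2=q^{-1}\mathrm{Var}\{(T-u)_+\}.$$
These have closed forms (Lemma A1):
$$\mu=\frac{c_p(1-u^2)^{d/2}}{qd},\quad \tau^2=\frac dp(1-u\mu),\quad \sigma^2=1-\tau^2-\mu^2+(1-q)(\mu-u)^2.\tag{1}$$
The *exact bias index* $b$, the center $\rho_*$ and the scale $s$ are given by
$$b=\frac{m\mu^2}{\tau^2},\qquad \rho_*=\sqrt{\frac b{1+b}},\qquad v^2=\frac{\sigma^2}{\tau^2}+\frac b{2d},\qquad s=\frac v{(1+b)^{3/2}}.$$

We write $\mathrm{TV}$ and $\mathrm{KS}$ for the total variation and Kolmogorov distances between laws. The variable $Z$ is standard normal, with density $\phi$ and cdf $\Phi=1-\overline\Phi$. The variable $K$ is independent of $Z$ and distributed as $\chi^2_d/d$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\sim y$ means $x/y\to1$.

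### 2.2 Distribution of the averaged image

**Theorem 1.** *Let $\boldsymbol Z_\perp$ be a standard Gaussian vector in $\boldsymbol r^\perp$, independent of $Z$. For all $p\ge3$ and $1\le m\le n$,*
$$\mathrm{TV}\left(\overline{\boldsymbol X}_m,\ \Big(\mu+\frac{\sigma Z}{\sqrt m}\Big)\boldsymbol r+\frac{\tau}{\sqrt{md}}\boldsymbol Z_\perp\right)\le\frac C{\sqrt m}.\tag{2}$$
*Consequently,*
$$\mathrm{TV}\left(\frac{\rho}{\sqrt{1-\rho^2}},\ \frac{\sqrt b+(\sigma/\tau)Z}{\sqrt K}\right)\le\frac C{\sqrt m}.\tag{3}$$
*For every $m$, the supremum over $n$ and $p$ of either distance is at least $c/\sqrt m$.*

**Remark 1.** The second variable in (3) is $\sigma/\tau$ times a noncentral $t$ variable with $d$ degrees of freedom and noncentrality $\sqrt m\,\mu/\sigma$. The dimension may be fixed or arbitrarily large. The bound (2) carries over to every statistic of the averaged image, such as a correlation computed inside a mask or a frequency band.

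### 2.3 Asymptotic results on $\rho_{n,p,m}$

Let $\Delta_{n,p,m}=\mathrm{KS}\{(\rho-\rho_*)/s,\ Z\}$.

**Theorem 2.** *For all $p\ge3$ and $1\le m\le n$,*
$$\Delta_{n,p,m}\le C(m^{-1/2}+p^{-1/2}).$$
*Both terms are needed: for every $m$ and every $p\ge3$, respectively,*
$$\liminf_{n\to\infty}\liminf_{p\to\infty}\Delta_{n,p,m}\ge cm^{-1/2},\qquad \liminf_{m\to\infty}\Delta_{2m,p,m}\ge cp^{-1/2}.$$

To compare with Wang et al. (2021), let
$$\alpha(x)=p(8m+2px^2)^{-1/2}(1+x)^2,$$
so that $\alpha(\beta)$ is their normalizing constant.

**Theorem 3.** *Let $m\to\infty$, $p\to\infty$ and $m/n\to0$.*

*(i) We have $b\sim m(e^{2L/d}-1)$ and $\rho^2/(1-\rho^2)=b\{1+o_p(1)\}$. In particular, $\rho^2=\frac\beta{1+\beta}\{1+o_p(1)\}$.*

*(ii) We have $\alpha(b)\big(\rho^2-\frac b{1+b}\big)\xrightarrow{d}N(0,1)$.*

*(iii) The convergence $\alpha(\beta)\big(\rho^2-\frac\beta{1+\beta}\big)\xrightarrow{d}N(0,1)$ holds if and only if*
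$$\frac{L^2}p\to0\qquad\text{and}\qquad \min\Big(m,\frac p{L^2}\Big)\frac{(\ln L)^2}{L^2}\to0.\tag{4}$$

**Remark 2.** Part (i) frees the first-order theorem of Wang et al. (2021) from the condition $(\ln n)^2/p\to0$. Part (ii) answers the question in their Remark 2. Part (iii) shows that the change of centering is unavoidable. For example, let $p$ grow like a positive power of $n$. Then (4) is equivalent to $m(\ln\ln n)^2/(\ln n)^2\to0$, provided $m\le n^{\theta}$ for some $\theta<1$. If $m$ also grows like a power $n^\theta$ with $0<\theta<1$, the proof shows that the statistic in (iii) tends to $+\infty$ in probability.

### 2.4 Multiple references

Let $\boldsymbol r_1,\dots,\boldsymbol r_k$ be unit vectors, which may depend on $(n,p,m)$. Each reference selects its own $m$ images from the same sample, giving biases $\rho^{(1)},\dots,\rho^{(k)}$. With $T^{(j)}=\boldsymbol r_j^\top\boldsymbol X_1$, define
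$$A_{jl}=\mathrm{Corr}\{(T^{(j)}-u)_+,(T^{(l)}-u)_+\},\qquad B_{jl}=\mathrm P(T^{(l)}>u\mid T^{(j)}>u),$$
$$\Sigma_{jl}=\omega A_{jl}+(1-\omega)B_{jl}^2,\qquad \omega=\frac{\sigma^2}{\tau^2v^2}.$$
The entry $\Sigma_{jl}$ depends on the references only through the angle between $\boldsymbol r_j$ and $\boldsymbol r_l$.

**Theorem 4.** *Let $k$ be fixed, and let $m,p\to\infty$ with $m\le n$.*

*(i) Let $\boldsymbol G$ have the law $N(\boldsymbol0,\Sigma)$. Uniformly in the references and in $\boldsymbol x\in\mathbb R^k$,*
$$\mathrm P(\rho^{(j)}\le\rho_*+sx_j\text{ for all }j)-\mathrm P(G_j\le x_j\text{ for all }j)\to0.$$
*In particular, $\mathrm{KS}\{(\max_j\rho^{(j)}-\rho_*)/s,\ \max_jG_j\}\to0$.*

*(ii) Suppose also that $m/n\to0$ and $\|\boldsymbol r_j-\boldsymbol r_l\|\sqrt{pb/m}\to\lambda\in[0,\infty]$. Then*
$$A_{jl}\to\Big(2-\frac{\lambda^2}2\Big)\overline\Phi\Big(\frac\lambda2\Big)+\lambda\phi\Big(\frac\lambda2\Big),\qquad B_{jl}\to2\overline\Phi\Big(\frac\lambda2\Big),$$
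*where both limits are $0$ for $\lambda=\infty$. If $\lambda=\infty$ for every pair $j\ne l$, then $\mathrm P(\max_j\rho^{(j)}\le\rho_*+sx)\to\Phi(x)^k$.*

**Remark 3.** Under the conditions of (ii), $pb/m\to\infty$. References whose correlations stay below a fixed number less than one therefore have asymptotically independent biases, and orthogonality is not needed. If $L=o(p)$, then $pb/m\sim2L$, so dependence survives only at distances $O(L^{-1/2})$. This scaling and the limit of $B_{jl}$ are those found by Hüsler and Reiss (1989) for Gaussian maxima.

## 3. Numerical Results on $\rho_{n,p,m}$

Table 1 compares $\rho_*$ and $s$ with the simulations of Wang et al. (2021, Table 1) for $n=p=10^4$. The first two rows of each block are taken from that paper. The rows for $\rho_*$ and $s$ were evaluated by expanding (1) for large $p$; no new simulation was run.

**Table 1:** $n=p=10^4$.

| $m$ | 100 | 200 | 400 | 600 |
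|---|---|---|---|---|
| Simulated mean | 0.257 | 0.323 | 0.395 | 0.437 |
| Earlier approximation | 0.258 | 0.325 | 0.399 | 0.442 |
| $\rho_*$ | 0.2576 | 0.3240 | 0.3958 | 0.4374 |
| Simulated s.d. | 0.0043 | 0.0045 | 0.0046 | 0.0048 |
| Earlier approximation | 0.0051 | 0.0053 | 0.0055 | 0.0057 |
| $s$ | 0.0045 | 0.0047 | 0.0048 | 0.0048 |

At $m=600$, the earlier center is off by about one standard deviation. The center $\rho_*$ agrees with the simulated mean to about $0.001$ in all four cases, and $s$ is closer to the simulated standard deviation in each.

## 4. Concluding Remarks

For large $m$, the average of selected noise is close in total variation to a random multiple of the reference plus Gaussian noise that is white on the orthogonal complement. This holds for every $p\ge3$ and every selected fraction. It yields a null distribution for $\rho$ that needs no relation among $n$, $p$ and $m$.

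We have not computed numerical values for the absolute constants. Theorem 4 keeps $k$ fixed and gives no rate. The model covers selection only, and alignment by rotation and translation is not treated.

## A. Appendix

Section A.1 contains the auxiliary lemmas, Section A.2 proves Theorem 1, and Section A.3 proves Theorems 2–4.

Let $F=1-\overline F$ be the cdf of $T$. Let $D$ have the law of $T-u$ given $T>u$, and put $\delta=\mathrm ED=\mu-u$. Define
$$g(t)=(t-u)_+-q\delta,\qquad w(t)=1-t^2,\qquad J=\{i:T_i>u\},$$
$$S=\sum_{i\in I}T_i,\qquad Q=\sum_{i\in I}w(T_i),\qquad W=\|m\overline{\boldsymbol X}_m-S\boldsymbol r\|^2.$$
Then $\mathrm Eg(T)=0$ and $\mathrm Eg(T)^2=q\sigma^2$. Since $f$ is log-concave, $\overline F/f$ is nonincreasing and $F/f$ is nondecreasing (Bagnoli and Bergstrom, 2005).

### A.1. Auxiliary lemmas

**Lemma A1.** *The formulas (1) hold, and*
$$\tau^2=d(u\delta+\mathrm ED^2),\qquad \sigma^2=\mathrm{Var}D+(1-q)\delta^2.\tag{A.1}$$

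*(i) If $q\le1/2$, then $\overline F/f\le2\delta$ on $[u,1)$, $\mathrm ED^j\le j!(2\delta)^j$ for $j\ge1$, and $\delta^2/2\le\sigma^2\le8\delta^2$.*

*(ii) If $q>1/2$, then $1/(4p)\le\sigma^2\le2/p$.*

*(iii) In all cases, $\sigma\le C\tau^2/\sqrt p$ and $\mathrm E|g(T)|^3\le Cq\sigma^3$.*

*Proof.* Integrate the identity $(wf)'(t)=-(p-1)tf(t)$ over $(u,1)$ against $1$ and against $t-u$. This gives the formula for $\mu$, and
$$\tau^2=d\,\mathrm E\{T(T-u)\mid T>u\}=d(1-\tau^2-u\mu).$$
Together with $\sigma^2=\mathrm ED^2-q\delta^2$, these yield (1) and (A.1).

(i) Here $u\ge0$, so the density of $D$ is at most $f(u)/q$. Hence $\delta\ge q/\{2f(u)\}$. Monotonicity of $\overline F/f$ gives the first claim, and therefore $\mathrm P(D>x)\le e^{-x/(2\delta)}$. The other claims follow.

(ii) A 1-Lipschitz map does not increase variance. Since $u<0$,
$$1/(4p)\le\mathrm{Var}(T_+)\le q\sigma^2\le\mathrm{Var}\,T=1/p.$$

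(iii) If $u\le1/2$, then $\tau^2\ge1/3$ by (1). Also $\sigma^2\le C/p$, by (ii) when $u<0$ and by $\sigma^2\le\mathrm ED^2\le\tau^2/d$ when $u\ge0$. If $u>1/2$, then $\sigma\le\sqrt8\,\delta\le2\sqrt8\,\tau^2/d$. This proves the first bound. For $q\le1/2$, the second follows from $\mathrm E|g(T)|^3\le8q\,\mathrm ED^3$. For $q>1/2$, it follows from $\mathrm E|g(T)|^3\le8\mathrm E|T|^3\le Cp^{-3/2}$, because $g$ is 1-Lipschitz and centered. □

The next lemma is the usual linearization of a trimmed sum (Stigler, 1973), with a remainder bound that is uniform in the parameters.

**Lemma A2.** *Let $R=\sum_{i\in I\triangle J}|T_i-u|$. Then*
$$S-m\mu=\sum_{i=1}^ng(T_i)-R,\qquad \mathrm E|I\triangle J|\le\sqrt{m(1-q)},\qquad \mathrm ER\le C\sigma.$$

*Proof.* One of $I,J$ contains the other. Hence $R=\sum_J(T_i-u)-\sum_I(T_i-u)$, which is the identity. Also $|I\triangle J|=\big||J|-m\big|$, and $|J|$ is binomial$(n,q)$.

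If $m=n$, then $R=0$. Otherwise, let $U$ be the $m$-th smallest of the uniform variables $\overline F(T_2),\dots,\overline F(T_n)$. It has mean $q$ and variance $q(1-q)/(n+1)$. We have $1\in I\triangle J$ exactly when $\overline F(T_1)$ lies between $q$ and $U$. Thus
$$\mathrm ER=n\,\mathrm E\left|\int_q^U|\overline F^{-1}(y)-u|\,\mathrm dy\right|.$$
Monotonicity of $\overline F/f$ and $F/f$ gives
$$|\overline F^{-1}(y)-u|\le\frac q{f(u)}\ln\frac qy\quad(y<q),\qquad |\overline F^{-1}(y)-u|\le\frac{1-q}{f(u)}\ln\frac{1-q}{1-y}\quad(y>q).$$
Since $\int_x^1\ln(1/y)\,\mathrm dy\le(1-x)^2$ for $0<x<1$, the integral is at most $(U-q)^2/f(u)$ in absolute value. Therefore $\mathrm ER\le q(1-q)/f(u)$. This is at most $2\delta$ if $q\le1/2$, and at most $F(0)/f(0)\le C/\sqrt p$ if $q>1/2$. Lemma A1 completes the proof. □

**Lemma A3.** *We have*
$$\mathrm E|Q-m\tau^2|\le C\tau^2\sqrt{\frac mp},\qquad \mathrm E\Big\{\sum_{I}w(T_i)^2\Big\}^{1/2}\le C\tau^2\sqrt m,\qquad \mathrm E\sum_I|w(T_i)-\tau^2|\le\frac{Cm\tau^2}{\sqrt p}.$$

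*Proof.* The function $\tilde w=w-\tau^2$ is 2-Lipschitz, and $\mathrm E\{\tilde w(T)\mid T>u\}=0$. Hence
$$\mathrm E\{\tilde w(T)^2\mid T>u\}\le4\sigma^2,\qquad |\tilde w(t)|\le2\delta+2|t-u|.\tag{A.2}$$
By independence, Lemma A2 and $\delta\sqrt{1-q}\le\sigma$,
$$\mathrm E\Big\{\sum_J\tilde w(T_i)\Big\}^2=\mathrm E\sum_J\tilde w(T_i)^2\le4m\sigma^2,\qquad \mathrm E\sum_{I\triangle J}|\tilde w(T_i)|\le C\sigma\sqrt m.$$
Also $\mathrm E\sum_J|\tilde w(T_i)|\le2m\sigma$, and
$$\Big\{\sum_Iw(T_i)^2\Big\}^{1/2}\le\tau^2\sqrt m+\Big\{\sum_J\tilde w(T_i)^2\Big\}^{1/2}+\sum_{I\triangle J}|\tilde w(T_i)|.$$
All three claims now follow from $\sigma\le C\tau^2/\sqrt p$. □

The next two lemmas use Stein's method. In each it suffices to consider smooth test functions $\psi$ with values in $[0,1]$. The first uses a covariance kernel, as in Cacoullos, Papathanasiou and Utev (1994).

**Lemma A4.** *Let $S^*=(S-m\mu)/(\sigma\sqrt m)$. Then $\mathrm{TV}(S^*,Z)\le C/\sqrt m$.*

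*Proof.* Define $\kappa(t)=f(t)^{-1}\int_t^1gf$, which is nonnegative because $g$ is nondecreasing and centered. For Lipschitz $h$, integration by parts gives
$$\mathrm E\{g(T)h(T)\}=\mathrm E\{\kappa(T)h'(T)\}.\tag{A.3}$$
Taking $h=g$ shows that $\mathrm E\{\kappa(T)\mid T>u\}=\sigma^2$.

We claim that
$$\kappa(t)\le C\sigma(\sigma+|t-u|),\qquad \mathrm E\{\kappa(T)^2\mid T>u\}\le C\sigma^4.\tag{A.4}$$
Suppose $q\le1/2$. For $t>u$, Lemma A1(i) gives
$$\kappa(t)f(t)\le(t-u)\overline F(t)+\int_t^1\overline F\le2\delta(t-u+2\delta)f(t).$$
For $t\le u$, we have $\kappa(t)=q\delta F(t)/f(t)\le q\delta/f(u)\le2\delta^2$. So (A.4) follows from Lemma A1(i).

Suppose $q>1/2$. Since $t-g(t)$ is nondecreasing,
$$\kappa(t)f(t)=\mathrm{Cov}\{g(T),1_{T>t}\}\le\mathrm{Cov}(T,1_{T>t})=w(t)f(t)/d.$$
Thus $\kappa\le1/d\le C\sigma^2$, and (A.4) holds again.

By (A.4) and Lemma A2,
$$\mathrm E\Big|\sum_I\kappa(T_i)-m\sigma^2\Big|\le\Big\{\mathrm{Var}\sum_J\kappa(T_i)\Big\}^{1/2}+C\sigma^2\mathrm E|I\triangle J|+C\sigma\mathrm ER\le C\sigma^2\sqrt m.$$

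The equation $h'(x)-xh(x)=\psi(x)-\mathrm E\psi(Z)$ has a solution with $|h|\le\sqrt{\pi/2}$ and $|h'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). As a function of $T_i$, the sum $S$ is Lipschitz, with derivative $1_{i\in I}$ almost everywhere. Applying Lemma A2, and then (A.3) in each coordinate, we obtain
$$\mathrm E\psi(S^*)-\mathrm E\psi(Z)=\mathrm E\left[h'(S^*)\Big\{1-\frac{\sum_I\kappa(T_i)}{m\sigma^2}\Big\}\right]+\frac{\mathrm E\{Rh(S^*)\}}{\sigma\sqrt m}.$$
Both terms are at most $C/\sqrt m$ in absolute value. □

The following proof applies the eigenfunction approach to gamma approximation (Nourdin and Peccati, 2009; Ledoux, 2012; Azmoodeh, Campese and Poly, 2014) on a product of spheres.

**Lemma A5.** *Let $\boldsymbol V_1,\dots,\boldsymbol V_m$ be iid uniform on $\mathcal S^{d-1}$, $d\ge2$, and let $\sum a_i^2=1$. Then*
$$\mathrm{TV}\Big(\big\|\textstyle\sum a_i\boldsymbol V_i\big\|^2,\ K\Big)\le4\big(\textstyle\sum a_i^4\big)^{1/2}.$$

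*Proof.* Let $f_K$ be the density of $K$, and put $\tilde\psi=\psi-\mathrm E\psi(K)$. The function $e(x)=2xf_K(x)/d$ satisfies $e'=(1-x)f_K$. Hence
$$h(x)=\frac1{e(x)}\int_0^x\tilde\psi f_K=\frac d2\int_0^1\tilde\psi(xy)\,y^{d/2-1}e^{(d/2)x(1-y)}\,\mathrm dy$$
is smooth on $[0,\infty)$ and solves
$$\frac2d\,xh'(x)-(x-1)h(x)=\tilde\psi(x).$$
We have $e(x)\ge(1-x)\mathrm P(K\le x)$ and $e(x)\ge(x-1)\mathrm P(K>x)$, while $|\int_0^x\tilde\psi f_K|$ is bounded by each of these two probabilities. Therefore $|(x-1)h(x)|\le1$, and so $|xh'(x)|\le d$.

Put $\boldsymbol y=\sum a_i\boldsymbol V_i$, $\Xi=\|\boldsymbol y\|^2$ and $\boldsymbol M=\sum a_i^2\boldsymbol V_i\boldsymbol V_i^\top$. On $(\mathcal S^{d-1})^m$, the function $\Xi-1=\sum_{i\ne l}a_ia_l\boldsymbol V_i^\top\boldsymbol V_l$ is an eigenfunction of the Laplacian with eigenvalue $-2(d-1)$. Its gradient in $\boldsymbol V_i$ is $2a_i\{\boldsymbol y-(\boldsymbol V_i^\top\boldsymbol y)\boldsymbol V_i\}$, so $\|\nabla\Xi\|^2=4(\Xi-\boldsymbol y^\top\boldsymbol M\boldsymbol y)$. Green's formula gives
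$$\mathrm E\{(\Xi-1)h(\Xi)\}=\frac2{d-1}\mathrm E\{(\Xi-\boldsymbol y^\top\boldsymbol M\boldsymbol y)h'(\Xi)\}.$$
Consequently, with $\|\cdot\|_F$ the Frobenius norm,
$$|\mathrm E\tilde\psi(\Xi)|=\frac2{d-1}\left|\mathrm E\{\boldsymbol y^\top(\boldsymbol M-d^{-1}\mathbf I_d)\boldsymbol y\,h'(\Xi)\}\right|\le\frac{2d}{d-1}\,\mathrm E\|\boldsymbol M-d^{-1}\mathbf I_d\|_F.$$
By independence, $\mathrm E\|\boldsymbol M-d^{-1}\mathbf I_d\|_F^2=(1-1/d)\sum a_i^4$, which proves the lemma. □

**Lemma A6.** *Let $p\to\infty$ and $q\to0$. Then $du^2\to\infty$, $\mu\sim u$, and $D/\delta$ converges in distribution to a standard exponential variable. Moreover,*
$$\delta\sim\frac{\tau^2}{du},\qquad \sigma^2\sim2\delta^2,\qquad \frac{\sigma^2}{\tau^2}\sim\frac{2m}{p^2b},\qquad b\sim m(e^{2L/d}-1).$$
*If also $L=o(p)$, then*
$$\frac pm(b-\beta)\sim\frac{\ln L}{2L}+\frac{2L^2}p.\tag{A.5}$$

*Proof.* Since $\sqrt p\,T\xrightarrow{d}Z$, we have $z^2:=du^2\to\infty$. By (A.1), $u\delta\le\tau^2/d$, and hence $\delta/u\le z^{-2}$. Using $\mathrm ED^2\le8\delta^2$ and $p\tau^2/d=1-u^2-u\delta$, we get
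$$\delta=\frac{\tau^2}{du}\{1+O(z^{-2})\},\qquad \tau^2=(1-u^2)\{1+O(p^{-1})\}.\tag{A.6}$$
It follows that, for $x\ge0$,
$$\frac{f(u+\delta x)}{f(u)}=\Big(1-\frac{2u\delta x+\delta^2x^2}{1-u^2}\Big)_+^{(p-3)/2}\to e^{-x},$$
and the left side is eventually bounded by $e^{-x/2}$ for all $x\ge0$. Thus $D/\delta$ converges to the exponential law with all moments. This gives $\sigma^2\sim2\delta^2$ and the formula for $\sigma^2/\tau^2$.

Put $\ell=-d\ln(1-u^2)$. Expanding $\mu^2=(u+\delta)^2$ and using (A.6),
$$\frac bm=(e^{\ell/d}-1)\{1+O(p^{-1})\}+\frac2d\{1+O(z^{-2})\}.\tag{A.7}$$
Take logarithms in the formula for $\mu$ in (1), and use $c_p^2=\{d/(2\pi)\}\{1+O(p^{-1})\}$. This yields
$$2L=\ell+\ln(2\pi z^2)+O(z^{-2}).\tag{A.8}$$
Since $z^2\le\min(\ell,d)$, we have $2L-\ell=o\{\min(\ell,d)\}$. Hence $e^{\ell/d}-1\sim e^{2L/d}-1$, and (A.7) gives the formula for $b$.

Now let $L=o(p)$, so that $z^2=\ell\{1+O(L/p)\}$. By (A.8), $\ell=2L-\ln L+O(1)$. Substituting this back into (A.8),
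$$\ell=2L-\ln(4\pi L)+\frac{\ln L}{2L}+O\Big(\frac1L+\frac Lp\Big).$$
By (A.7),
$$\frac{pb}m=\ell+2+\{2+o(1)\}\frac{L^2}p+O\Big(\frac1L+\frac Lp\Big).$$
The last two displays prove (A.5). □

**Lemma A7.** *Let $\zeta_1<\zeta_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put*
$$\Lambda_m=(2m)^{-1/2}\Big\{\sum_{i=1}^m\ln(m/\zeta_i)-m\Big\}.$$
*Then $\mathrm{KS}(\Lambda_m,Z)\ge c/\sqrt m$ and $\mathrm{KS}\{\sqrt{d/2}\,(1-K),Z\}\ge c/\sqrt d$.*

*Proof.* The ratios $\zeta_i/\zeta_{m+1}$, $i\le m$, are uniform order statistics independent of $\zeta_{m+1}$. With $y=t/\sqrt{2m}$, it follows that
$$\mathrm Ee^{\mathrm it\Lambda_m}=e^{\mathrm iy(m\ln m-m)}(1-\mathrm iy)^{-m}\,\Gamma(m+1-\mathrm imy)/m!.$$
Stirling's series gives, uniformly for $0\le t\le1$,
$$\mathrm E\sin(t\Lambda_m)=-e^{-t^2/2}\frac{2t+t^3}{4\sqrt{2m}}+O(m^{-1}).$$
Similarly,
$$\mathrm E\sin\{t\sqrt{d/2}\,(1-K)\}=e^{-t^2/2}\frac{\sqrt2\,t^3}{3\sqrt d}+O(d^{-1}).$$
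The odd function $\psi_0(x)=\int_0^1(1-t)\sin(tx)\,\mathrm dt=(x-\sin x)/x^2$ has bounded variation on $\mathbb R$. Hence $|\mathrm E\psi_0(X)|\le C\,\mathrm{KS}(X,Z)$ for every random variable $X$. This proves both bounds for large $m$ and $d$. For the finitely many remaining values, neither law is standard normal, so it suffices to decrease $c$. □

### A.2. Proof of Theorem 1

As in Wang et al. (2021), write $\boldsymbol X_i=T_i\boldsymbol r+w(T_i)^{1/2}\boldsymbol V_i$. The $\boldsymbol V_i$ are iid uniform on the unit sphere of $\boldsymbol r^\perp$ and independent of $\boldsymbol T=(T_1,\dots,T_n)$. By rotational invariance,
$$m\overline{\boldsymbol X}_m=S\boldsymbol r+\sqrt W\,\boldsymbol V,$$
where $\boldsymbol V$ is uniform on that sphere and independent of $(S,W)$. The Gaussian vector in (2), multiplied by $m$, has the same representation with $(m\mu+\sigma\sqrt m\,Z,\ m\tau^2K)$ in place of $(S,W)$. It therefore suffices to compare these two pairs.

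Take $K$ independent of $\boldsymbol T$, and condition on $\boldsymbol T$. Lemma A5 with $a_i^2=w(T_i)/Q$ bounds the distance between $W$ and $QK$ by $4\{\sum_Iw(T_i)^2\}^{1/2}/Q$.

For $x\ge1/2$, the Kullback–Leibler divergence of the law of $xK$ from that of $K$ is $(d/2)(x-1-\ln x)\le d(x-1)^2$. By Pinsker's inequality, $\mathrm{TV}(xK,K)\le\sqrt d\,|x-1|$.

Apply this with $x=Q/(m\tau^2)$, and use the trivial bound $1\le2|x-1|$ when $x<1/2$. The conditional distance between $W$ and $m\tau^2K$ is then at most
$$\frac{8\{\sum_Iw(T_i)^2\}^{1/2}}{m\tau^2}+2\sqrt d\,\Big|\frac Q{m\tau^2}-1\Big|.$$
By Lemma A3, its expectation is at most $C/\sqrt m$. Since $S$ is a function of $\boldsymbol T$,
$$\mathrm{TV}\{(S,W),(S,m\tau^2K)\}\le C/\sqrt m.$$
Lemma A4 now gives (2). The bound (3) follows because $\rho/\sqrt{1-\rho^2}=S/\sqrt W$.

For the lower bound, fix $n>m$ and let $p\to\infty$. The variables $\sqrt p\,T_i$ converge jointly to iid standard normals, and $W\to m$ in probability. Also $\tau\to1$, $\sqrt p\,\mu\to\mu_0$ and $\sqrt p\,\sigma\to\sigma_0$, where $\mu_0,\sigma_0$ are the analogues of $\mu,\sigma$ for the standard normal law. Hence $b=O(1/p)$ and $\sqrt p\,s\to\sigma_0$. Let $S_0$ be the sum of the $m$ largest of $n$ iid standard normals. Then both $(\tau/\sigma)(S/\sqrt W-\sqrt b)$ and $(\rho-\rho_*)/s$ converge in distribution to
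$$\frac{S_0-m\mu_0}{\sigma_0\sqrt m}.\tag{A.9}$$
Under the first of these normalizations, the approximating variable in (3) converges to $Z$.

Next let $n\to\infty$, with $z=\Phi^{-1}(1-q)$. Mills' ratio gives
$$z(\mu_0-z)\to1,\qquad z^2\sigma_0^2\to2,\qquad \overline\Phi(z+x/z)/q\to e^{-x}.$$
The $m$ smallest uniform order statistics, multiplied by $n$, converge to $(\zeta_1,\dots,\zeta_m)$. Thus (A.9) converges in distribution to $\Lambda_m$. All the limit laws are continuous, so the Kolmogorov distances converge as well. Lemma A7 and $\mathrm{TV}\ge\mathrm{KS}$ complete the proof. □

### A.3. Proofs of Theorems 2–4

**Proof of Theorem 2.** Put $Y=S/\sqrt W$ and $H(y)=y/\sqrt{1+y^2}$. Then $\rho=H(Y)$, $\rho_*=H(\sqrt b)$ and $s=vH'(\sqrt b)$.

We use the elementary fact that
$$|\tilde z-z|\le\varepsilon z^2\le|z|/2\quad\text{implies}\quad|\Phi(\tilde z)-\Phi(z)|\le C\varepsilon.\tag{A.10}$$
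The Berry–Esseen theorem and (A.10) give $\mathrm{KS}(\sqrt K,\ 1+Z/\sqrt{2d})\le C/\sqrt d$. Conditioning on $Z$ in (3), we obtain, uniformly in $y$,
$$\mathrm P(Y\le y)=\Phi\Big(\frac{y-\sqrt b}{v(y)}\Big)+O(m^{-1/2}+p^{-1/2}),\qquad v(y)^2=\frac{\sigma^2}{\tau^2}+\frac{y^2}{2d}.$$

Lemma A1(iii) implies $v\le C\sqrt{(1+b)/p}$. Take $y=\sqrt b+vz$ with $|z|\le c\sqrt p$. If $c$ is small enough, then $|y-\sqrt b|\le\sqrt{1+b}/2$. On this interval $|(\ln H')'|\le6/\sqrt{1+b}$, and also $|v(y)-v|\le v|z|/\sqrt{2d}$. Hence
$$\frac{y-\sqrt b}{v(y)}=z+O\Big(\frac{z^2}{\sqrt p}\Big),\qquad \frac{H(y)-\rho_*}s=z+O\Big(\frac{z^2}{\sqrt p}\Big).\tag{A.11}$$
After decreasing $c$ if necessary, (A.10) gives
$$\mathrm P\{\rho\le H(y)\}=\Phi\Big(\frac{H(y)-\rho_*}s\Big)+O(m^{-1/2}+p^{-1/2}).$$
At the two endpoints $z=\pm c\sqrt p$, the normal probability is within $C/\sqrt p$ of $1$ and $0$, respectively. Monotonicity extends the estimate to the whole line.

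The first lower bound was proved along with (A.9). For the second, fix $p$ and let $n=2m\to\infty$. Then $\sigma$ and $\tau$ are constant and $b\to\infty$, so $Y/\sqrt b\xrightarrow{d}K^{-1/2}$ by (3). Since $1-H(y)\sim1/(2y^2)$ as $y\to\infty$, and $s\sim1/(b\sqrt{2d})$, we obtain
$$(\rho-\rho_*)/s\xrightarrow{d}\sqrt{d/2}\,(1-K).$$
Lemma A7 finishes the proof. □

**Proof of Theorem 3.** (i) By Lemma A6, $b\ge cmL/p$ eventually, and
$$\frac{\sigma^2}{\tau^2b}\sim\frac{2m}{p^2b^2}=O\Big(\frac1{mL^2}\Big).$$
Thus (3) gives $Y/\sqrt b\to1$ in probability. Along a subsequence with $L/p\to0$, we have $b\sim\beta$. Along one with $L/p$ bounded away from zero, both $b$ and $\beta$ tend to infinity. In either case $b/(1+b)\sim\beta/(1+\beta)$.

(ii) The preceding step gives $\rho/\rho_*\to1$ in probability, so $\rho^2-\rho_*^2=2\rho_*(\rho-\rho_*)\{1+o_p(1)\}$. By Lemma A6,
$$(2\rho_*s)^2=\frac{4bv^2}{(1+b)^4}\sim\frac{8m/p^2+2b^2/p}{(1+b)^4}=\alpha(b)^{-2}.$$
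Now apply Theorem 2.

(iii) By (ii) and the convergence of types theorem, the stated convergence holds if and only if $\alpha(\beta)/\alpha(b)\to1$ and $\vartheta\to0$, where
$$\vartheta=\alpha(\beta)\Big(\frac b{1+b}-\frac\beta{1+\beta}\Big)=\frac{p(b-\beta)}{\sqrt{8m+2p\beta^2}}\cdot\frac{1+\beta}{1+b}.$$
It suffices to consider subsequences on which $L/p$ converges in $[0,\infty]$.

If the limit is positive, then (4) fails. In this case $\beta\to\infty$ and $\liminf b/\beta>1$, so $\vartheta\sim\sqrt{p/2}\,(1-\beta/b)\to\infty$.

If the limit is zero, then $b\sim\beta\sim2mL/p$ and $\alpha(\beta)\sim\alpha(b)$. By (A.5),
$$\vartheta\sim\frac{(\ln L)/(2L)+2L^2/p}{\sqrt{8/m+8L^2/p}}.$$
Both terms of the numerator are positive, so they cannot cancel. Because $m\to\infty$, the contribution of the second vanishes exactly when $L^2/p\to0$. The contribution of the first vanishes exactly when the second condition in (4) holds. □

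**Proof of Theorem 4.** (i) It suffices to prove weak convergence along any sequence of parameters and references on which $A$, $B$ and $\omega$ converge. Indeed, the limiting Gaussian law has unit variances, so its cdf is continuous and the convergence of cdfs is uniform.

Attach an index $j$ to the objects associated with $\boldsymbol r_j$, and put $T_{ij}=\boldsymbol r_j^\top\boldsymbol X_i$. By Lemma A2,
$$S_j^*=\frac1{\sigma\sqrt m}\sum_{i=1}^ng(T_{ij})+o_p(1).$$
Lemma A1(iii) verifies Lyapunov's condition. Hence $(S_j^*)_{j\le k}$ is asymptotically $N(\boldsymbol0,A)$.

To treat $W_j$, let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace containing all the references, and put $p'=p-k$. Write $\boldsymbol X_i=\Pi\boldsymbol X_i+\eta_i\boldsymbol V_i$ with $\eta_i\ge0$. Now the $\boldsymbol V_i$ are iid uniform on the unit sphere of the orthogonal complement. They are independent of the $\sigma$-field $\mathcal F$ generated by the $\Pi\boldsymbol X_i$. The sets $I_j$, the sums $S_j$ and the $\eta_i$ are all $\mathcal F$-measurable. With $\boldsymbol y_{ij}=\Pi\boldsymbol X_i-T_{ij}\boldsymbol r_j$,
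$$W_j=\Big\|\sum_{I_j}\boldsymbol y_{ij}\Big\|^2+\Big\|\sum_{I_j}\eta_i\boldsymbol V_i\Big\|^2,\qquad \eta_i^2=w(T_{ij})-\|\boldsymbol y_{ij}\|^2.$$

Given $(T_{ij})_{i\le n}$, the vectors $\boldsymbol y_{ij}$, $i\le n$, are independent and centered, with mean squared norm $(k-1)w(T_{ij})/d$. By Lemma A3, both $\|\sum_{I_j}\boldsymbol y_{ij}\|^2$ and $\sum_{I_j}\|\boldsymbol y_{ij}\|^2$ are $O_p(m\tau^2/p)$.

Let $\chi_i\ge0$ be iid and independent of the images, with $p'\chi_i^2$ chi-squared on $p'$ degrees of freedom. Set $\widetilde W_j=\tau^2\|\sum_{I_j}\chi_i\boldsymbol V_i\|^2$. Lemma A3 and $\mathrm{Var}(\chi_i^2)=2/p'$ give
$$\sum_{I_j}(\eta_i^2-\tau^2\chi_i^2)=o_p\Big(\frac{m\tau^2}{\sqrt p}\Big),\qquad \sum_{I_j}(\eta_i-\tau\chi_i)^2\le2\sum_{I_j}\big(|\eta_i^2-\tau^2|+\tau^2|\chi_i^2-1|\big)=o_p(m\tau^2).$$
Given $\mathcal F$ and the $\chi_i$, the sum over distinct $i,i'\in I_j$ of $(\eta_i\eta_{i'}-\tau^2\chi_i\chi_{i'})\boldsymbol V_i^\top\boldsymbol V_{i'}$ is centered. Its conditional variance is at most
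$$\frac4{p'}\sum_{I_j}(\eta_i-\tau\chi_i)^2\sum_{I_j}(\eta_i^2+\tau^2\chi_i^2)=o_p\Big(\frac{m^2\tau^4}p\Big).$$
Therefore $W_j-\widetilde W_j=o_p(m\tau^2/\sqrt p)$.

The vectors $\chi_i\boldsymbol V_i$ are Gaussian. Given $\mathcal F$, we may thus write
$$\sqrt{\frac{p'}2}\Big(\frac{\widetilde W_j}{m\tau^2}-1\Big)=\frac1{\sqrt{2p'}}\sum_{h=1}^{p'}(N_{hj}^2-1),$$
where the vectors $(N_{hj})_{j\le k}$ are iid centered Gaussian with covariances $|I_j\cap I_l|/m$. By Lemma A2,
$$|I_j\cap I_l|=|J_j\cap J_l|+O_p(\sqrt m)=mB_{jl}+O_p(\sqrt m).$$
The fourth moments of $N_{hj}^2-1$ are bounded. So the conditional law of the displayed vector converges in probability to the centered normal law with covariances $\lim B_{jl}^2$, which is nonrandom.

Put $W_j^*=\sqrt{d/2}\,\{W_j/(m\tau^2)-1\}$. Since the $S_j^*$ are $\mathcal F$-measurable, $(S_j^*)$ and $(W_j^*)$ converge jointly to independent Gaussian vectors. Finally,
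$$Y_j=\frac{\sqrt b+(\sigma/\tau)S_j^*}{(1+\sqrt{2/d}\,W_j^*)^{1/2}}.$$
A Taylor expansion and (A.11) give
$$\frac{\rho^{(j)}-\rho_*}s=\sqrt\omega\,S_j^*-\sqrt{1-\omega}\,W_j^*+o_p(1),$$
which proves (i).

(ii) Put $\varepsilon=\|\boldsymbol r_j-\boldsymbol r_l\|$ and $\lambda_n=\varepsilon\sqrt{pb/m}$. Condition on $T^{(j)}>u$, and write $D=T^{(j)}-u$. Then
$$\frac{T^{(l)}-u}\delta=\Big(1-\frac{\varepsilon^2}2\Big)\frac D\delta-\frac{u\varepsilon^2}{2\delta}+\frac{\varepsilon\sqrt{1-\varepsilon^2/4}\,\sqrt{w(T^{(j)})}}\delta\,V,$$
where $V$ is one coordinate of a uniform vector on $\mathcal S^{d-1}$, independent of $D$.

By (A.2) and Lemma A1(iii), $w(T^{(j)})/\tau^2\to1$ in probability. By Lemma A6,
$$\frac{u\varepsilon^2}\delta=\lambda_n^2\{1+o(1)\},\qquad \frac{\varepsilon\tau}{\delta\sqrt d}=\lambda_n\{1+o(1)\}.$$
If $\lambda=\infty$, it follows that $(T^{(l)}-u)/\delta\to-\infty$ in probability. If $\lambda<\infty$, then $\varepsilon\to0$ and
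$$\Big(\frac D\delta,\ \frac{T^{(l)}-u}\delta\Big)\xrightarrow{d}(\xi,\ \xi+\Upsilon),$$
where $\xi$ is standard exponential and $\Upsilon$ is an independent $N(-\lambda^2/2,\lambda^2)$ variable.

By definition,
$$A_{jl}=\frac{\mathrm E\{D(T^{(l)}-u)_+\mid T^{(j)}>u\}-q\delta^2}{\sigma^2}.$$
The Cauchy–Schwarz inequality gives $\mathrm E\{D^2(T^{(l)}-u)_+^2\mid T^{(j)}>u\}\le\mathrm ED^4\le C\delta^4$, which provides uniform integrability. Hence $A_{jl}$ and $B_{jl}$ both tend to $0$ if $\lambda=\infty$. Otherwise,
$$A_{jl}\to\tfrac12\mathrm E\{\xi(\xi+\Upsilon)_+\},\qquad B_{jl}\to\mathrm P(\xi+\Upsilon>0).$$
Both limits equal $1$ for $\lambda=0$.

For $0<\lambda<\infty$, condition on $\Upsilon=y$. Then $\mathrm P(\xi+y>0)=\min(1,e^y)$, while $\mathrm E\{\xi(\xi+y)_+\}$ equals $2+y$ for $y\ge0$ and $e^y(2-y)$ for $y<0$. Weighting the law of $\Upsilon$ by $e^\Upsilon$ gives the law of $-\Upsilon$. The two limits are therefore $\mathrm E\{(2+\Upsilon)1_{\Upsilon>0}\}$ and $2\mathrm P(\Upsilon>0)$, which are the stated expressions.

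If $\lambda=\infty$ for every pair, then $\Sigma$ tends to the identity matrix, and the last assertion follows from (i). □
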